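# Exact boundary control of a reaction-diffusion system with an irregular feed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reagent neutralizes $m$ substances by bimolecular reactions in a smooth bounded domain of any dimension. Only the feed of the reagent is controlled, on an arbitrarily small open part of the boundary. We assume that all $m$ substances are present and that no two share both their diffusion coefficient and their rate constant. Where the control acts, their feeds are smooth, and the nominal feed of the reagent is a smooth function plus an irregular ripple $f(t)$. We prove that all $m+1$ concentrations are then locally exactly controllable to the nominal trajectory in arbitrarily short time. The ripple can be a Brownian path, or arbitrarily small in any given $C^\kappa$ norm. For periodic feeds and positive decay rates, the result is global in large time. An example with an unreachable steady state shows that the ripple cannot be omitted.

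## 1 Introduction

This paper deals with the catalysis model studied by Barthel, John and Tröltzsch [6], following Griesse and Volkwein [14]. A harmful substance enters a catalyst with a given feed and is neutralized by a reagent. The operator has access only to the boundary feed of the reagent. In [6], this feed minimizes a tracking functional, and it is switched periodically because alternation is expected to improve the process.

Two questions lie behind that setting. Can one feed bring all concentrations exactly to a desired regime? Can an oscillating regime offer something that a steady one cannot?

We allow $m\ge1$ harmful substances $v_1,\dots,v_m$ and denote the reagent by $u$. The state $y=(u,v_1,\dots,v_m)$ solves

$$
(E)\quad\left\{\begin{aligned}
\partial_tu-k_0\Delta u+\alpha_0u&=-\textstyle\sum_{j=1}^m\delta_juv_j&&\text{in }\Omega\times(0,T),\\
\partial_tv_j-k_j\Delta v_j+\alpha_jv_j&=-\gamma_juv_j&&\text{in }\Omega\times(0,T),\\
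k_0\partial_\nu u+b(x,u)&=c&&\text{on }\Gamma\times(0,T),\\
k_j\partial_\nu v_j+\beta_j(x)v_j&=d_j&&\text{on }\Gamma\times(0,T),
\end{aligned}\right.
$$

where $\Gamma=\partial\Omega$, the feeds $d_j$ are given, and $c$ is the control. The system (E1) of [6] is a case with $m=1$ on an interval. Under assumption (A1) below, we prove the following.

- **Steady feed.** For certain coefficients, a positive steady state cannot be reached from arbitrarily close initial states, whatever the time and the bounded nonnegative control (Theorem 2.2).
- **Irregular feed.** Suppose that, on some open $\Gamma_0\subset\Gamma$ and some time interval, the $d_j$ are smooth and the nominal feed $\bar c$ is smooth up to a function $f(t)$ that is irregular in the sense of Definition 3.1. If all substances are present, $(E)$ is locally exactly controllable to the nominal trajectory, in arbitrarily short time, by changing $c$ on $\Gamma_0$ (Theorem 3.2).
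- **Start-up.** If, moreover, the feeds are periodic, no $d_j$ vanishes identically and all $\alpha_j$ are positive, every bounded nonnegative state can be steered exactly onto the periodic regime. The correction of the feed is arbitrarily small if the time is long enough (Theorem 3.3).

Irregular feeds are typical, see Section 3.6. Feeds with only finitely many switches are not covered.

Controllability of reaction-diffusion systems by fewer *distributed* controls than equations is well developed, see [2], [18]. For *boundary* controls much less is known, see the survey [3]. Even for linear systems on an interval, resonances can destroy controllability [12], and unequal diffusion coefficients can cause a positive or infinite minimal time [4]. In higher dimensions, the positive results closest to ours concern linear autonomous systems with a common diffusion operator, on cylinders [8] or under a geometric control condition [1]. The nonlinear results [5], [13] are one-dimensional and have constant targets. To our knowledge, Theorem 3.2 is the first exact controllability result for a reaction-diffusion system with one boundary control that allows any smooth domain, any control patch and any ratios between the diffusion coefficients.

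The idea is that the ripple leaves a weak singularity in the boundary trace of the first adjoint state. Its amplitude is a combination of the other adjoint states. This combination has a singularity of its own, which reveals a second combination, and so on, until a Vandermonde system determines them all.

Several ingredients are borrowed. Linearizing along a suitable nonstationary trajectory is the idea of Coron's return method [9]. Reading brackets off a rough input is the idea of Norris' lemma, whose deterministic form is due to Hairer and Pillai [15]. In [21] and [16], arguments of this kind give approximate controllability of linearized equations with distributed forcing. Our time iteration is of Lebeau–Robbiano type [19], and waiting for dissipation in order to respect constraints follows [23]. Theorem 2.2 is a global relative of the quadratic obstructions in [7], and its convexity mechanism is close to that of [22]. The main new step is the pair of boundary layer identities in Lemma 3.6.

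Section 2 treats the state equation and the steady feed. Section 3 treats irregular feeds and ends with examples. The following is assumed throughout.

**Assumption (A1).** The set $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected domain of class $C^\infty$. The constants $k_j,\gamma_j,\delta_j$ are positive and the $\alpha_j$ are nonnegative. The functions $\beta_j\in C^\infty(\Gamma)$ and $d_j\in L^\infty$ are nonnegative. The function $b\in C^\infty(\Gamma\times\mathbb R)$ satisfies $b(x,0)=0$ and is nondecreasing in $u\ge0$. The pairs $(k_j,\gamma_j)$, $j=1,\dots,m$, are pairwise different.

The last condition is void for $m=1$ and does not involve $k_0$.

## 2 The problem with a steady feed

### 2.1 Well-posedness of the state equation

Solutions of $(E)$ are bounded weak solutions, as in [6]. We write $\|\cdot\|_p$ for $L^p$ norms. Let $K=\operatorname{diag}(k_0,\dots,k_m)$ and consider, on an interval $(t_1,t_2)$ of length at most $T$, the linear system

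$$z_t-K\Delta z+Az=F,\qquad K\partial_\nu z+Bz=G.\tag{1}$$

Here $A(x,t)$ and $B(x,t)$ are bounded matrices, and $B$ is diagonal and nonnegative. We use the standard estimates

$$\|z(t)\|_\infty\le C\|z(t_1)\|_\infty+C(t-t_1)^{1/2}\big(\|F\|_\infty+\|G\|_\infty\big)\tag{2}$$

and, for $F=G=0$,

$$\|z(t)\|_2\le C\|z(t_1)\|_2,\qquad \|z(t)\|_\infty\le C(t-t_1)^{-N/2}\|z(t_1)\|_1.\tag{3}$$

The constant depends only on $\Omega,K,T$ and bounds for $A,B$. Since the coupling is of order zero, the scalar proofs by comparison, energy estimates and Moser iteration apply, see [10], [17].

**Lemma 2.1.** *For bounded nonnegative $c$ and $y(0)$, the system $(E)$ has a unique solution, and it is nonnegative. Suppose that $\alpha:=\min_{0\le j\le m}\alpha_j>0$ and that the feeds are bounded and nonnegative on $\Gamma\times(0,\infty)$. Then two solutions $y,\bar y$ with the same feeds and with initial values between $0$ and $R$ satisfy*

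$$\|y(t)-\bar y(t)\|_\infty\le C_Re^{-\alpha t},\qquad t\ge0.\tag{4}$$

*Proof.* Local existence and uniqueness follow from (2) by contraction. Each equation is linear in its own unknown, with bounded coefficients and nonnegative data, so $y\ge0$. Each component is then a subsolution of $\partial_t-k_j\Delta+\alpha_j$ with a constant Neumann datum. This bounds $y$ on bounded time intervals, and uniformly in time if $\alpha>0$.

Write $y-\bar y=(U,V_1,\dots,V_m)$. We have $uv_j-\bar u\bar v_j=v_jU+\bar uV_j$ and

$$(v_jU+\bar uV_j)(\operatorname{sgn}U+\operatorname{sgn}V_j)\ge0.$$

Test the equations for the differences with approximations of $\operatorname{sgn}U$ and $(\delta_j/\gamma_j)\operatorname{sgn}V_j$. It follows that $e^{\alpha t}\big(\|U\|_1+\sum_j(\delta_j/\gamma_j)\|V_j\|_1\big)$ is nonincreasing. The difference solves a homogeneous system (1) with uniformly bounded coefficients, so (3) on $(t-1,t)$ gives (4). □

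### 2.2 An unreachable steady state

Consider the following instance of the system (E1) of [6] on $\Omega=(0,1)$:

$$\begin{gathered}
u_t-ku_{xx}+\delta u=-\delta uv,\qquad v_t-v_{xx}+v=-uv,\\
u-ku_x=c(t),\quad v-v_x=1\ \text{ at }x=0,\qquad u_x=v_x=0\ \text{ at }x=1.
\end{gathered}\tag{5}$$

**Theorem 2.2.** *There are $k,\delta,\lambda,C>0$ and a positive steady state $(\bar u,\bar v)$ of (5) for $c\equiv1$ with the following property. For all $\varepsilon\in(0,1]$, all $T>0$ and all nonnegative $c\in L^\infty(0,T)$, the solution starting from $(\bar u,(1+\varepsilon)\bar v)$ satisfies*

$$\|u(T)-\bar u\|_1+\|v(T)-\bar v\|_1\ge C^{-1}\varepsilon e^{-\lambda T}.$$

*Proof.* (i) *An adjoint mode that the control does not see.* For $\delta=0$, the steady state is $\bar u=1$ together with a positive multiple $\bar v$ of $\cosh(\sqrt2(1-x))$, independent of $k$. The linearized steady problem is triangular with invertible diagonal blocks. For $k$ in a compact subset of $(0,\infty)$ and small $\delta$, the implicit function theorem therefore gives positive steady states that depend continuously on $(k,\delta)$. Solve

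$$\begin{gathered}
-kp''+\delta p+\bar vr=\lambda p,\qquad -q''+q+\bar ur=\lambda q,\qquad r:=\delta p+q,\\
p(0)=p'(0)=0,\qquad q(0)=q'(0)=1.
\end{gathered}$$

We seek parameters with $p'(1)=q'(1)=0$.

Let first $\delta=0$ and $\lambda=2+\xi^2$ with $0<\xi<\pi/2$. Then $q=\cos\xi x+\xi^{-1}\sin\xi x>0$, and $q'(1)=\cos\xi-\xi\sin\xi$ changes sign at some $\lambda=\lambda_*$. With $\mu=\sqrt{\lambda/k}$,

$$kp'(1)=\int_0^1\cos(\mu(1-x))\,\bar vq\,dx=\bar v(0)\frac{\sin\mu}{\mu}+O(\mu^{-2}).$$

Hence there are $0<k_-<k_+$ at which $p'(1)$ has opposite signs for all $\lambda$ in a small interval $[\lambda_-,\lambda_+]$ around $\lambda_*$. These strict sign conditions on the four sides of $[k_-,k_+]\times[\lambda_-,\lambda_+]$ persist for small $\delta>0$. The Poincaré–Miranda theorem yields a common zero $(k,\lambda)$ of $p'(1)$ and $q'(1)$. Uniformly for small $\delta$, the function $p$ is bounded in $C^2$, and $r$ and $\bar v$ have a positive lower bound.

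(ii) *A monotone quantity.* By comparison, $\bar v\le1$ and $0<v\le2$. Put

$$U=u-\bar u,\qquad V=v-\bar v,\qquad w=\log(v/\bar v),\qquad W=\bar vw.$$

Then $w$ has an upper bound independent of $c,T,\varepsilon$ and small $\delta$. A direct computation gives

$$\begin{aligned}
(U-\delta V)_t&=kU_{xx}-\delta U-\delta(V_{xx}-V),\\
W_t&=W_{xx}-(1+\bar u)W+\bar vw_x^2-\bar vU,
\end{aligned}$$

with $W-W_x=e^{-w}-1+w$ at $x=0$ and $W_x=0$ at $x=1$. Define

$$I(t)=\int_0^1\big(p\,(U-\delta V)+rW\big)\,dx.$$

Integrate by parts, using the boundary values of $p$ and $r$ and the relation $r''-(1+\bar u)r=\delta(p''-p)-\lambda q$. The control drops out, and

$$I'+\lambda I=(e^{-w}-1+w)\big|_{x=0}+\int_0^1r\bar vw_x^2\,dx-\delta\int_0^1\big(p''+(\lambda-1)p\big)(V-W)\,dx.$$

The upper bound for $w$ implies $0\le V-W=\bar v(e^w-1-w)\le Cw^2$ and $e^{-w}-1+w\ge w^2/C$. Moreover, $\int_0^1w^2\le2w(0,t)^2+2\int_0^1w_x^2$. Thus $I'+\lambda I\ge0$ once $\delta$ is small.

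For small $\delta$ we also have $I(0)=\log(1+\varepsilon)\int r\bar v-\delta\varepsilon\int p\bar v\ge\varepsilon/C$. Finally, $W\le V$ gives $I\le\int(pU+qV)\le C(\|U\|_1+\|V\|_1)$. □

## 3 The problem with an irregular feed

### 3.1 Main results

For an interval $I$, let $\operatorname{jump}_I\Phi$ be the mean of $\Phi$ over the left half of $I$ minus its mean over the right half.

**Definition 3.1.** *A function $f:(T_0,T)\to\mathbb R$ is called irregular if there are an integer $\kappa\ge0$ and numbers $\theta\in[0,1)$, $0<\sigma<\min\{1,\theta+\frac12\}$, $M\ge1$, $h_0>0$ such that*

1. *$f^{(\kappa)}$ is bounded, and Hölder continuous with exponent $\theta$ if $\theta>0$;*
2. *every subinterval of length $h\le h_0$ contains an interval $I$ with $|I|\ge h^M$ and $|\operatorname{jump}_If^{(\kappa)}|\ge|I|^\sigma$.*

**Assumption (A2).** The nominal feed $\bar c$ is bounded and nonnegative. There are $T_0\in[0,T)$, a nonempty relatively open set $\Gamma_0\subset\Gamma$ and an irregular function $f$ on $(T_0,T)$ such that $\bar c-f$ and all $d_j$ are of class $C^\infty$ on $\Gamma_0\times(T_0,T]$.

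**Theorem 3.2.** *Assume (A1) and (A2). Let $\bar y$ be a nonnegative solution of $(E)$ with feed $\bar c$ and with $\bar v_j(T_0)\not\equiv0$ for all $j$. For every $T_1\in(T_0,T)$ there are $\varepsilon,C>0$ with the following property. If $\|y^1-\bar y(T_1)\|_\infty\le\varepsilon$, then there is $c\in L^\infty(\Gamma\times(T_1,T))$ with*

$$c=\bar c\ \text{ outside }\Gamma_0\times(T_1,T),\qquad\|c-\bar c\|_\infty\le C\|y^1-\bar y(T_1)\|_\infty,$$

*such that the solution with $y(T_1)=y^1$ exists up to time $T$ and satisfies $y(T)=\bar y(T)$.*

**Theorem 3.3.** *Assume (A1), (A2) and $\alpha=\min_{0\le j\le m}\alpha_j>0$. Let $\bar c$ and the $d_j$ be $\Pi$-periodic in time, with $d_j\not\equiv0$ for all $j$. Then there is a unique nonnegative $\Pi$-periodic solution $\bar y$. Given $R>0$ and $T_1\in(T_0,T)$, there are $n_0$ and $C$ such that, for each integer $n\ge n_0$, every initial state between $0$ and $R$ can be steered to $\bar y(n\Pi+T)$ at time $n\Pi+T$ by a feed with*

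$$c=\bar c\ \text{ outside }\Gamma_0\times(n\Pi+T_1,n\Pi+T),\qquad\|c-\bar c\|_\infty\le Ce^{-\alpha n\Pi}.$$

In particular, suppose that $\bar c$ satisfies periodic box constraints $c_a\le\bar c\le c_b$, with a positive margin on $\Gamma_0\times(T_1,T)$. Then $c$ satisfies them for large $n$.

Both theorems are proved in Section 3.5. Until then, we work under the hypotheses of Theorem 3.2. By comparison with the Robin heat equation, the strong maximum principle and Hopf's lemma,

$$\bar v_j\ge\text{const}>0\quad\text{on }\overline\Omega\times[T_1,T].\tag{6}$$

### 3.2 The linearized and the adjoint system

We look for the feed in the form

$$c=\bar c+\mathbf 1_{\Gamma_0}\big(g+b(x,u)-b(x,\bar u)\big)\tag{7}$$

with a new control $g$. Then $z=y-\bar y=(U,V_1,\dots,V_m)$ must solve

$$z_t-K\Delta z+Az=\mathcal F(z),\qquad K\partial_\nu z+Bz=(\mathbf 1_{\Gamma_0}g,0,\dots,0)+\mathcal G(x,t,z),\tag{8}$$

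where $B=\operatorname{diag}(\mathbf 1_{\Gamma\setminus\Gamma_0}b_u(x,\bar u),\beta_1,\dots,\beta_m)$ and

$$(Az)_0=\alpha_0U+\sum_j\delta_j(\bar v_jU+\bar uV_j),\qquad(Az)_j=\alpha_jV_j+\gamma_j(\bar v_jU+\bar uV_j).$$

The functions $\mathcal F,\mathcal G$ vanish to second order at $z=0$ and have bounded second $z$-derivatives for $|z|\le1$. Dropping them gives the *linearized system*. Its adjoint, for $P=(p,q_1,\dots,q_m)$, is

$$\begin{aligned}
-\partial_tp-k_0\Delta p+\alpha_0p&=-\textstyle\sum_jw_j,&\quad w_j&:=\bar v_jr_j,\\
-\partial_tq_j-k_j\Delta q_j+\alpha_jq_j&=-\bar ur_j,&\quad r_j&:=\delta_jp+\gamma_jq_j,
\end{aligned}\tag{9}$$

with $K\partial_\nu P+BP=0$. In particular, $\partial_\nu p=0$ on $\Gamma_0$. For a solution $z$ of (1),

$$\Big[\int_\Omega z\cdot P\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int_\Omega F\cdot P+\int_{t_1}^{t_2}\!\!\int_\Gamma G\cdot P.\tag{10}$$

From now on, $(t_1,t_2)\subset(T_1,T)$, $\tau=t_2-t_1$, and $P$ solves (9) with $P(t_2)\in L^2(\Omega)^{m+1}$. Constants are independent of the interval and of $P$. We first record the known estimate in which all components are observed.

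**Lemma 3.4.** *For every nonempty open $\Gamma_1\subset\Gamma$ there is $C$ such that*

$$\|P(t_1)\|_2\le e^{C/\tau}\|P\|_{L^2(\Gamma_1\times(t_1,t_2))}.$$

*Proof.* Take a ball $\mathcal B_1$ centered on $\Gamma$ with $\mathcal B_1\cap\Gamma\subset\Gamma_1$. Push $\Gamma$ outward within a compact subset of $\mathcal B_1$. This gives a smooth domain $\Omega'\supset\Omega$ containing a ball $\mathcal O$ disjoint from $\overline\Omega$. Extend $A$ by zero, and on $\partial\Omega'$ use the matrix $B$ outside $\mathcal B_1$ and $0$ inside.

We use the Carleman estimate [11, Theorem 1] in the following form. There is a positive $\varpi\in C(\overline{\Omega'})$ such that, for $\xi(t)=C_1\tau/((t-t_1)(t_2-t))$ and all large $C_1$, weak solutions of $-\varphi_t-k_j\Delta\varphi=f_1$, $k_j\partial_\nu\varphi=f_2$ satisfy

$$\iint_{\Omega'}e^{-\xi\varpi}\xi^3\varphi^2+\iint_{\partial\Omega'}e^{-\xi\varpi}\xi^2\varphi^2\le C\Big(\iint_{\Omega'}e^{-\xi\varpi}f_1^2+\iint_{\partial\Omega'}e^{-\xi\varpi}\xi f_2^2+\iint_{\mathcal O}e^{-\xi\varpi}\xi^3\varphi^2\Big).$$

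Here $C$ is independent of $C_1$ and of $\tau\le T$. The factor $k_j$ is removed by rescaling time. Apply this to each component of the adjoint system on $\Omega'$, and absorb the coupling and Robin terms by fixing $C_1$ large. By duality, the system on $\Omega'$ is null controllable by $m+1$ controls in $\mathcal O$, with $L^2$ cost $e^{C/\tau}$.

Let $Q_1$ be the first half in time of $\Omega\times(t_1,t_2)$. Solve the forward system on $\Omega'$ from $z(t_1)=0$ with source $\mathbf 1_{Q_1}P$, and steer $z$ to zero from $\mathcal O$ during the second half. By local $L^2$ regularity for the Neumann problem, $z$ is of class $L^2(H^2)$ locally in $\mathcal B_1\cap\overline{\Omega'}$. Its restriction to $\Omega$ therefore solves (1) with $F=\mathbf 1_{Q_1}P$ and with a datum $G$ that vanishes outside $\Gamma_1$ and satisfies $\|G\|_2\le e^{C/\tau}\|P\|_{L^2(Q_1)}$. By (10),

$$\|P\|_{L^2(Q_1)}\le e^{C/\tau}\|P\|_{L^2(\Gamma_1\times(t_1,t_2))}.$$

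The first estimate in (3), with time reversed, completes the proof. □

The central estimate observes only $p$.

**Theorem 3.5.** *There are $\vartheta\in(0,1)$ and $C$ such that*

$$\|P(t_1)\|_1\le e^{C/\tau}\,\|p\|_{L^1(\Gamma_0\times(t_1,t_2))}^{\vartheta}\,\|P(t_2)\|_1^{1-\vartheta}.$$

Its proof occupies the next two sections.

### 3.3 Boundary layer identities

We normalize $P$ by

$$\sup_{\Omega\times(t_1,\,t_1+5\tau/6)}|P|=1.\tag{11}$$

The supremum is finite by (3), and there is nothing to prove if it is zero. In Sections 3.3 and 3.4, both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le C(1+1/\tau)^CY$.

Let $J=[t_1+\tau/6,\,t_1+2\tau/3]$. Let $0\le\chi\le1$ be a smooth cutoff supported in $J$, equal to $1$ on $[t_1+\tau/3,\,t_1+\tau/2]$, with $|\chi^{(n)}|\le C_n\tau^{-n}$. Fix a small ball $\mathcal B$ centered on $\Gamma_0$ such that $\overline{\mathcal B}\cap\Gamma\subset\Gamma_0$ and $\varrho(x)=\operatorname{dist}(x,\Gamma)$ is smooth on $\overline{\mathcal B}\cap\overline\Omega$. Extend $f$ to a compactly supported function on $\mathbb R$ with the regularity in Definition 3.1. Fix $s$ with

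$$\kappa+\sigma<s<\kappa+\min\{1,\theta+\tfrac12\},\qquad2s\notin\mathbb N.$$

**Regularity.** Write $\mathcal C^a$ for the parabolic Hölder space $C^{2a,a}$, and read $\mathcal C^a$ as $L^\infty$ if $a<0$. We recall the local estimates up to the boundary, see [17, Ch. IV] and [20, Chs. IV, VI]. Let $a>0$, $2a\notin\mathbb N$, and let $\beta$ be smooth. A bounded solution of $\pm F_t-k\Delta F=G$, $k\partial_\nu F+\beta F=g$ belongs locally to $\mathcal C^a$ if $G\in\mathcal C^{a-1}$ and $g\in\mathcal C^{a-1/2}$, with the corresponding bound.

Since $f\in\mathcal C^{s-1/2}$, finitely many applications to $(E)$ and then to (9) give, on $(\overline{\mathcal B}\cap\overline\Omega)\times J$,

$$\|\bar u\|_{\mathcal C^s}+\|\bar v_j\|_{\mathcal C^{s+1}}+\|q_j\|_{\mathcal C^{s+1}}+\|p\|_{\mathcal C^{s+2}}\lesssim1.\tag{12}$$

The powers of $1/\tau$ come from the time cutoffs used in these steps. In particular, $r_j$ and $w_j$ obey the same bound as $\bar v_j$, and these functions are of class $C^2$ in $x$.

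**Test functions.** Let $\mathcal S_+$ consist of the functions $\psi(S)=\int\hat\psi(\omega)e^{i\omega S}d\omega$ with $\hat\psi\in C_c^\infty(0,\infty)$. Let $D^a\psi\in\mathcal S_+$ correspond to $\omega^a\hat\psi$. A *profile* is a smooth function $Z:[0,\infty)\to\mathbb C$ that decays exponentially with all derivatives. Put

$$Z^\psi(X,S)=\int Z(\sqrt\omega X)\,\hat\psi(\omega)\,e^{i\omega S}\,d\omega.$$

This function and its derivatives decrease rapidly in $(X,S)$, and all their moments in $S$ vanish. For $t_0\in J$, $0<\ell\le1$, and $F$ supported in $\mathcal B$ with respect to $x$, define

$$\begin{aligned}
\langle F,Z,\psi\rangle&=\ell^{-3/2}\int\!\!\int_\Omega\chi F\,Z^\psi\Big(\frac{\varrho(x)}{\sqrt\ell},\frac{t-t_0}{\ell}\Big)\,dx\,dt,\\
[F,\psi]&=\ell^{-1}\int\!\!\int_\Gamma\chi F\,\psi\Big(\frac{t-t_0}\ell\Big)\,d\Gamma\,dt,\\
f_\psi(t_0,\ell)&=\int f(t_0+\ell S)\,\psi(S)\,dS.
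\end{aligned}$$

A superscript $0$ denotes evaluation at $t=t_0$. Constants may depend on $\psi$ and on the profiles, but not on $t_0$ or $\ell$.

**Lemma 3.6.** *There are numbers $\lambda_j>0$ and pairwise different numbers $\mu_j\in\mathbb C$, depending only on $k_0,k_j,\gamma_j$, with the following property. Let $\psi\in\mathcal S_+$, let $\varphi\in C^2(\overline\Omega;\mathbb C)$ be supported in $\mathcal B$ with $\|\varphi\|_{C^2}\lesssim1$, and put*

$$L_j=\chi(t_0)\,f_\psi(t_0,\ell)\int_\Gamma\varphi\,w_j^0\,d\Gamma.$$

*Then*

$$\ell^{-5/2}[\varphi p,D^{5/2}\psi]=\sum_j\lambda_jL_j+O(\ell^s),\qquad\ell^{-3/2}[\varphi w_j,D^{3/2}\psi]=\mu_jL_j+O(\ell^s).\tag{13}$$

*Proof.* (i) *Vanishing moments.* Say that $F$ has *order $a$* if, on $(\overline{\mathcal B}\cap\overline\Omega)\times J$, it equals a polynomial in $t-t_0$ of degree less than $a$, with $x$-dependent coefficients $O(1)$, plus $O(|t-t_0|^a)$. Then $\chi F$ and $\chi'F$ have such expansions for all $t\in\mathbb R$. The polynomials are annihilated by the test functions, and $\int_\Omega(1+\varrho/\sqrt\ell)^{-2}dx\le C\sqrt\ell$. Hence

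$$|\langle\varphi F,Z,\psi\rangle|+|[\varphi F,\psi]|\lesssim\ell^a.\tag{14}$$

This uses only a bound for $\sup|\varphi|$, and it also holds with $\chi'$ in place of $\chi$.

By (12), $\bar u$ has order $s$, the functions $\bar v_j,q_j,r_j$ have order $s+1$, and $p$ has order $s+2$. Since $\bar v_j-\bar v_j^0$ and $r_j-r_j^0$ are $O(|t-t_0|)$, we also obtain:

$$\begin{gathered}
\bar u(\bar v_j-\bar v_j^0)\text{ and }\bar u(r_j-r_j^0)\text{ have order }s+1,\\
(\bar v_j-\bar v_j^0)(r_j-r_j^0)\text{ has order }s+2.
\end{gathered}\tag{15}$$

(ii) *Green's formula.* Let $F$ have order $a$ and solve $\pm F_t-k_j\Delta F+\alpha_jF=G$, $k_j\partial_\nu F=g$ in $\mathcal B$, for some $0\le j\le m$. Given a profile $H$ and a number $\eta$, there is a unique profile $Z$ with

$$\mp iZ-k_jZ''=H,\qquad-k_jZ'(0)=\eta.\tag{16}$$

We claim that

$$\langle\varphi F,H,D\psi\rangle+\eta[\varphi F,D^{1/2}\psi]=\ell\langle\varphi G,Z,\psi\rangle+\ell^{1/2}Z(0)[\varphi g,\psi]+O(\ell^{a+1/2}).\tag{17}$$

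Indeed, put $\Psi=\chi\varphi Z^\psi(\varrho/\sqrt\ell,(t-t_0)/\ell)$. The weak formulation gives

$$\iint_\Omega F(\mp\Psi_t-k_j\Delta\Psi+\alpha_j\Psi)+\iint_\Gamma k_jF\partial_\nu\Psi=\iint_\Omega G\Psi+\iint_\Gamma g\Psi.$$

Divide by $\ell^{1/2}$, and use $|\nabla\varrho|=1$, $\partial_\nu\varrho=-1$ and

$$(\mp\partial_S-k_j\partial_X^2)Z^\psi=H^{D\psi},\qquad-k_j\partial_XZ^\psi(0,\cdot)=\eta D^{1/2}\psi.$$

This produces the four explicit terms of (17). Every other term contains $\alpha_j$, $\chi'$, $\Delta\varrho$ or a derivative of $\varphi$. It is $\ell^{1/2}$ or $\ell$ times an expression of the type (14). This proves the claim. If $g$ has order $a$, its term in (17) can be absorbed in the remainder.

The profiles

$$E_j(X)=k_j^{-1/2}e^{-i\pi/4}\exp\big(-e^{i\pi/4}X/\sqrt{k_j}\big)$$

satisfy $iE_j-k_jE_j''=0$ and $-k_jE_j'(0)=1$.

(iii) *The reagent.* Apply (17) to $F=\bar u$, with the upper sign and $\eta=0$. Both $G$ and $g-f=\bar c-f-b(x,\bar u)$ have order $s$. Multiplying (16) by $\overline{E_0}$ and integrating gives $Z(0)=\int_0^\infty H\overline{E_0}$. Moreover, $(\chi-\chi(t_0))f$ is a polynomial plus $O(|t-t_0|^s)$ on $\mathbb R$, because $s<\kappa+\theta+1$. With the amplitude $\varphi w_j^0$ in place of $\varphi$, we obtain for every profile $H$

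$$\langle\varphi w_j^0\bar u,H,D\psi\rangle=\ell^{1/2}L_j\int_0^\infty H\overline{E_0}\,dX+O(\ell^{s+1/2}).\tag{18}$$

(iv) *The products $w_j$.* Fix $j\ge1$, $H$ and $\eta$. Let $Z_+$ and $Z_-$ solve (16) with the upper and the lower sign, and put

$$\Lambda(F)=\langle F,H,D^2\psi\rangle+\eta[F,D^{3/2}\psi].$$

Decompose

$$w_j=r_j^0\bar v_j+\gamma_j\bar v_j^0q_j+\big\{\delta_j\bar v_j^0p-w_j^0+(\bar v_j-\bar v_j^0)(r_j-r_j^0)\big\}.$$

The term in braces has order $s+2$, so it contributes $O(\ell^{s+2})$ to $\Lambda(\varphi w_j)$. To the other two terms we apply (17), with $D\psi$ in place of $\psi$. The boundary data $d_j-\beta_j\bar v_j$ and $-\beta_jq_j$ have order $s+1$, and hence

$$\begin{aligned}
\Lambda(\varphi r_j^0\bar v_j)&=-\gamma_j\ell\langle\varphi r_j^0\bar u\bar v_j,Z_+,D\psi\rangle+O(\ell^{s+3/2}),\\
\Lambda(\varphi\bar v_j^0q_j)&=-\ell\langle\varphi\bar v_j^0\bar ur_j,Z_-,D\psi\rangle+O(\ell^{s+3/2}).
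\end{aligned}$$

By (14) and (15), replacing $\bar v_j,r_j$ by $\bar v_j^0,r_j^0$ on the right costs $O(\ell^{s+2})$. Now (18) yields

$$\Lambda(\varphi w_j)=-\gamma_j\ell^{3/2}L_j\int_0^\infty(Z_++Z_-)\overline{E_0}\,dX+O(\ell^{s+3/2}).\tag{19}$$

(v) *The constants.* Take $H=0$ and $\eta=1$. Then $Z_+=\overline{E_j}$ and $Z_-=E_j$, and (19) is the second identity in (13), with

$$\mu_j=-\gamma_j\int_0^\infty(E_j+\overline{E_j})\overline{E_0}\,dX=-\frac{\gamma_j\sqrt{2k_j}}{(\sqrt{k_0}+\sqrt{k_j})(\sqrt{k_0}-i\sqrt{k_j})}.$$

The argument of $\mu_j$ determines $k_j$, and its modulus then determines $\gamma_j$. By (A1), the $\mu_j$ are pairwise different.

Finally, apply (17) to $F=p$, with the lower sign, $Z=E_0$, and $D^2\psi$ in place of $\psi$. This gives

$$[\varphi p,D^{5/2}\psi]=-\ell\sum_j\langle\varphi w_j,E_0,D^2\psi\rangle+O(\ell^{s+5/2}).$$

Use (19) with $H=E_0$ and $\eta=0$. In this case $Z_\pm=(\mathcal A_j\mp i)^{-1}E_0$, where $\mathcal A_j=-k_j\partial_X^2$ is the Neumann operator in $L^2(0,\infty)$. We obtain the first identity in (13), with

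$$\lambda_j=2\gamma_j\big(\mathcal A_j(\mathcal A_j^2+1)^{-1}E_0,\,E_0\big)_{L^2(0,\infty)}.$$

This number is positive, since $\mathcal A_j$ is self-adjoint, nonnegative and injective. □

### 3.4 Observation of one adjoint state

Fix $\zeta\in C_c^\infty(\mathcal B)$ with $0\le\zeta\le1$ and $\zeta=1$ near the center of $\mathcal B$. Define

$$R_0=p,\qquad R_l=\sum_j\lambda_j\mu_j^{l-1}w_j\quad(1\le l\le m),$$

$$\varepsilon_l=\int\!\!\int_\Gamma\chi\zeta|R_l|\,d\Gamma\,dt,\qquad\mathcal E_l(t)=\chi(t)\int_\Gamma\zeta|R_l(t)|^2\,d\Gamma.$$

By (11), $\varepsilon_l\le C$. By (12), $|\mathcal E_l|+|\mathcal E_l'|\lesssim1$ on $\mathbb R$. The next lemma is the only place where the second condition of Definition 3.1 is used.

**Lemma 3.7.** *There is $\vartheta_1>0$ such that $\sup\mathcal E_{l+1}\lesssim\varepsilon_l^{\vartheta_1}$ for $0\le l<m$.*

*Proof.* Use Lemma 3.6 with $\varphi=\zeta\,\overline{R_{l+1}^0}$. For $l=0$ take the first identity. For $l\ge1$ sum the second identities with the weights $\lambda_j\mu_j^{l-1}$. In both cases,

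$$\mathcal E_{l+1}(t)\,|f_\psi(t,\ell)|\lesssim\ell^{-7/2}\varepsilon_l+\ell^s,\qquad t\in\mathbb R,\ 0<\ell\le1.$$

Put $\Phi=f^{(\kappa)}$ and $s'=s-\kappa\in(\sigma,1)$. Since $f_{\psi^{(\kappa)}}=(-\ell)^\kappa\Phi_\psi$,

$$\mathcal E_{l+1}(t)\,|\Phi_\psi(t,\ell)|\lesssim\ell^{s'}\qquad\text{whenever }\varepsilon_l\le\ell^{\kappa+5}.\tag{20}$$

As $\Phi$ is real, conjugation extends (20) to each $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$.

Choose a Schwartz function $\rho$ of integral one whose Fourier transform has compact support and is constant near $0$. Put $\psi(S)=2\rho(2S)-\rho(S)$ and $\Phi_n=\Phi_\psi(\cdot,2^{-n})$. Then

$$\Phi=\Phi_\rho(\cdot,1)+\sum_{n\ge0}\Phi_n\quad\text{in }L^1(\mathbb R),\qquad\Phi_n'=-2^n\Phi_{\psi'}(\cdot,2^{-n}).$$

The first term of this decomposition is Lipschitz continuous. Since $\psi$ has a Schwartz primitive, $\Phi_n$ has a primitive bounded by $C2^{-n}$.

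We may assume $h_0<\min\{1,T-T_0\}$. Let $M'=2M(\kappa+5)$, and suppose that $0<h\le h_0$ and $\varepsilon_l\le h^{M'}$. Given $t\in J$, choose an interval of length $h$ in $(T_0,T)$ that contains $t$, and in it an interval $I$ as in Definition 3.1. Put $e=\inf_I\mathcal E_{l+1}$.

If $2^{-n}\ge|I|^2$, then $\varepsilon_l\le2^{-n(\kappa+5)}$. Thus (20), applied to $\psi$ and $\psi'$, gives

$$e\,|\operatorname{jump}_I\Phi_n|\lesssim2^{-ns'}\min\{1,2^n|I|\}.$$

The sum of these bounds is $O(|I|^{s'})$. For the remaining $n$ we use $|\operatorname{jump}_I\Phi_n|\le C2^{-n}/|I|$. These terms and $\Phi_\rho(\cdot,1)$ together contribute at most $C|I|$ to $|\operatorname{jump}_I\Phi|$. Consequently,

$$e\,|I|^\sigma\le e\,|\operatorname{jump}_I\Phi|\lesssim|I|^{s'}.$$

So $e\lesssim h^{s'-\sigma}$, and the Lipschitz bound gives $\mathcal E_{l+1}(t)\lesssim h^{s'-\sigma}$.

Take $h=\varepsilon_l^{1/M'}$, or let $h\to0$ if $\varepsilon_l=0$. This proves the lemma with $\vartheta_1=(s'-\sigma)/M'$. If $\varepsilon_l>h_0^{M'}$, the assertion follows from $\mathcal E_{l+1}\lesssim1$. □

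*Proof of Theorem 3.5.* By the Cauchy–Schwarz inequality, $\varepsilon_{l+1}\le C(\sup\mathcal E_{l+1})^{1/2}$. Iterating Lemma 3.7, we find $\vartheta\in(0,\frac12)$ with

$$\sup\mathcal E_l\lesssim\varepsilon_0^{2\vartheta},\qquad l=1,\dots,m.$$

The matrix $(\lambda_j\mu_j^{l-1})_{l,j}$ is a Vandermonde matrix with distinct nodes times an invertible diagonal matrix. Hence each $w_j$ is a fixed linear combination of $R_1,\dots,R_m$. Moreover, $q_j=(w_j/\bar v_j-\delta_jp)/\gamma_j$, and $\iint_\Gamma\chi\zeta p^2\le\varepsilon_0$ by (11). In view of (6),

$$\int\!\!\int_\Gamma\chi\zeta|P|^2\,d\Gamma\,dt\lesssim\varepsilon_0^{2\vartheta}.$$

Apply Lemma 3.4 on the time interval where $\chi=1$ and on a boundary patch where $\zeta=1$. Together with (3), this gives $\|P(t_1)\|_1\le e^{C/\tau}\varepsilon_0^\vartheta$. Finally, $\varepsilon_0\le\|p\|_{L^1(\Gamma_0\times(t_1,t_2))}$, while (3) and (11) give $1\lesssim\|P(t_2)\|_1$. This proves the inequality under the normalization (11), and by homogeneity in general. □

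### 3.5 Exact controllability

**Lemma 3.8.** *There is $C_1$ such that, for every $z(t_1)\in L^\infty(\Omega)^{m+1}$, some control $g$ of the linearized system achieves*

$$\|z(t_2)\|_\infty\le\tfrac12e^{-1/\tau}\|z(t_1)\|_\infty,\qquad\|g\|_\infty\le e^{C_1/\tau}\|z(t_1)\|_\infty.$$

*Proof.* Theorem 3.5 and Young's inequality give

$$\|P(t_1)\|_1\le e^{C_1/\tau}\|p\|_{L^1(\Gamma_0\times(t_1,t_2))}+\tfrac12e^{-1/\tau}\|P(t_2)\|_1.$$

By the Hahn–Banach theorem, the functional $(p|_{\Gamma_0},P(t_2))\mapsto\int_\Omega z(t_1)\cdot P(t_1)$ extends to the product of the two $L^1$ spaces with the corresponding bound. Hence there are $g$ and $z^*$, obeying the bounds claimed for $g$ and $z(t_2)$, such that

$$\int_\Omega z(t_1)\cdot P(t_1)=-\int_{t_1}^{t_2}\!\!\int_{\Gamma_0}gp+\int_\Omega z^*\cdot P(t_2)$$

for all $P(t_2)\in L^2$. By (10), the control $g$ produces $z(t_2)=z^*$. □

*Proof of Theorem 3.2.* By (2) and the contraction principle, if $e=\|z(t_1)\|_\infty+\|g\|_\infty$ is below a fixed threshold, then (8) has a solution on $(t_1,t_2)$. It is bounded by $Ce$ and differs from the solution of the linearized system by at most $Ce^2$.

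For $n\ge1$ put $\tau_n=(T-T_1)/(n(n+1))$ and $T_{n+1}=T_n+\tau_n$, so that $T_n\uparrow T$. Start from $z(T_1)=y^1-\bar y(T_1)$. On $(T_n,T_{n+1})$, insert into (8) the control that Lemma 3.8 assigns to $z(T_n)$. Let $e_n=\|z(T_n)\|_\infty$. There is $C_2$ such that, as long as $e^{C_2/\tau_n}e_n\le1$, this step is well defined and

$$e_{n+1}\le\tfrac12e^{-1/\tau_n}e_n+e^{C_2/\tau_n}e_n^2,\qquad\|z\|_\infty+\|g\|_\infty\le e^{C_2/\tau_n}e_n\ \text{ on }(T_n,T_{n+1}).$$

Put $a_n=\exp(-\sum_{i<n}1/\tau_i)$. Since $1/\tau_n$ grows like $n^2$ and the sum grows like $n^3$, the sequence $e^{(C_2+1)/\tau_n}a_n$ tends to zero. Let $C_3$ be its maximum, and suppose $e_1\le1/(2C_3)$. If $e_n\le a_ne_1$, then $e^{C_2/\tau_n}e_n\le\frac12e^{-1/\tau_n}$, and therefore $e_{n+1}\le a_{n+1}e_1$.

By induction, all steps are well defined, $z$ and $g$ are bounded by $C_3e_1$ on $(T_1,T)$, and $\|z(t)\|_\infty\to0$ as $t\uparrow T$. The right-hand sides in (8) are bounded, so $z$ is a weak solution on the whole interval, with $z(T)=0$. The feed (7) has the required properties. □

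*Proof of Theorem 3.3.* Let $y$ be a nonnegative solution with feed $\bar c$. By (4), applied to $y$ and $y(\cdot+\Pi)$, the sequence $y(n\Pi)$ converges in $L^\infty$. Its limit is the initial value of a periodic solution $\bar y$, which is unique by (4).

Since $d_j\not\equiv0$, the component $\bar v_j$ is nonzero at some time. It is positive afterwards, and so at all times by periodicity. Thus Theorem 3.2 applies to $\bar y$, with the same constants on every interval $(n\Pi+T_1,n\Pi+T)$. Use the feed $\bar c$ up to time $n\Pi+T_1$. By (4), the distance to $\bar y$ is then at most $Ce^{-\alpha n\Pi}$, and Theorem 3.2 applies for large $n$. □

### 3.6 Examples

**Example 1 (superposed square waves).** Let $\operatorname{sq}$ be $1$-periodic, equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Put

$$\xi_0(t)=\sum_{n\ge0}2^{-n/4}\operatorname{sq}(2^nt).$$

On a dyadic interval $I$ with $|I|\le1$, only one term contributes to the jump, and $\operatorname{jump}_I\xi_0=2|I|^{1/4}$. Hence $\varepsilon\xi_0$ is irregular for every $\varepsilon\ne0$, with $\theta=0$, $\sigma=\frac13$ and $M=2$. So is $\varepsilon\xi_\kappa$, where $\xi_\kappa$ is the $\kappa$-fold periodic primitive of mean zero. Ripples can therefore be arbitrarily small in any given $C^\kappa$ norm.

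For the reactor of Theorem 2.2, the regime belonging to $\bar c=1$ cannot be reached from certain arbitrarily close states. For small $\varepsilon\ne0$, the regime belonging to $\bar c=1+\varepsilon\xi_\kappa$ can be reached from every bounded nonnegative state.

**Example 2 (almost every feed).** *For every $f_0\in W^{\kappa,\infty}(T_0,T)$, the function $f_0+\varepsilon\xi_\kappa$ is irregular for almost every $\varepsilon\in\mathbb R$.*

To see this, choose in each dyadic subinterval of length $2^{-n}$ one dyadic interval $I$ of length $2^{-24n}$. The numbers $\varepsilon$ with $|\operatorname{jump}_I(f_0^{(\kappa)}+\varepsilon\xi_0)|<|I|^{1/3}$ form an interval of length $|I|^{1/12}=4^{-n}$. There are at most $C2^n$ such $I$ for each $n$. The Borel–Cantelli lemma gives the claim, with $\theta=0$, $\sigma=\frac13$ and $M=25$.

**Example 3 (noise).** Almost every Brownian path is irregular. It is Hölder continuous with exponent $\theta=\frac25$. Its jumps over disjoint intervals $I$ are independent centered Gaussian variables with variance proportional to $|I|$. Split a dyadic interval of length $2^{-n}$ into $2^n$ equal parts. For large $n$, the probability that all their jumps are smaller than $|I|^{3/5}$ in modulus is at most $2^{-2^n}$. The Borel–Cantelli lemma applies again, with $\sigma=\frac35$ and $M=3$.

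**Example 4 (alternating operation).** In Example 1 of [6], the reagent is fed only while the harmful feed is off, and then $1\le c\le10$. Let $\bar c=c_0+\varepsilon\xi_0$ during these phases and $\bar c=0$ otherwise, with $1<c_0<10$ and small $\varepsilon\ne0$. Place $(T_0,T)$ inside a reagent phase. By Theorem 3.3, every bounded nonnegative state can be steered exactly onto the periodic regime by a control $c(t)$ that respects both the bounds and the alternation.

**Example 5 (identical substances).** The last condition in (A1) cannot be dropped. If $v_1$ and $v_2$ have the same coefficients and feeds, their difference solves a homogeneous linear equation. If it is positive initially, it stays positive under every control for which a bounded solution exists. A trajectory with $\bar v_1=\bar v_2$ is then never reached.
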